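# CONVERSE THEOREMS FOR GENERALIZED MOVING SETS IN QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of quasi-variational inequalities (QVIs) assumes that the constraint sets are images of one fixed convex set. We show that, in two broad settings, such a structure is also necessary, provided that the fixed set may lie in a space of higher dimension. First, for twice continuously differentiable convex constraints satisfying the Slater condition, the regularized gap function is continuously differentiable for all continuously differentiable operators if and only if the constraint sets are smoothly moving projective images of one finite-dimensional convex set. If the sets are compact and the full gradients of the active constraints have constant rank, affine images suffice locally. Second, consider a polytope-valued mapping on a box with bounded semialgebraic graph. Without any constraint qualification, the projection onto its values is Lipschitz continuous on bounded sets if and only if the mapping is a Lipschitz generalized moving set and has a Lipschitz description by linear inequalities with a uniform error bound. Examples show that the first result can fail for affine images, and the second for nonpolyhedral sets.

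**Key Words:** Quasi-variational inequality, regularized gap function, generalized moving set, metric projection, Minkowski–Weyl theorem, semialgebraic mapping.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a function and $S:\mathbb R^n\rightrightarrows\mathbb R^n$ a mapping with closed convex values. The associated quasi-variational inequality (QVI) asks for a point $x\in S(x)$ with
$$F(x)^T(y-x)\ge 0\qquad\forall y\in S(x).$$
Usually the sets are given as
$$S(x)=\{y\in\mathbb R^n\mid s_i(x,y)\le 0,\ i=1,\dots,m\}\tag{1}$$
with convex functions $s_i(x,\cdot)$. Two standard solution approaches rest on the Euclidean projection $P(x,z)$ of $z$ onto $S(x)$. Fixed-point methods require $P$ to be Lipschitz continuous in $x$. Optimization methods minimize the regularized gap function
$$g_\alpha(x):=-\min_{y\in S(x)}\Big[F(x)^T(y-x)+\frac\alpha2\|y-x\|^2\Big],\qquad\alpha>0,$$
and standard solvers require it to be continuously differentiable.

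Both requirements are met by the moving sets $S(x)=c(x)+K$ of Chan and Pang [4] when $c$ and $F$ are smooth; see Nesterov and Scrimali [13] and Dietrich [5]. Harms, Kanzow and Stein [10] proved that $g_\alpha$ remains smooth for *generalized moving sets* $S(x)=c(x)+Q(x)K$, where $Q$ is smooth and has full column rank. They also analyzed the kinks that $g_\alpha$ has in general, and they pointed out that most convergence results for QVIs are confined to moving sets. Some further classes have been treated by different means [7, 9]. This raises the question of whether moving sets are just a convenient hypothesis, or whether the two requirements force them.

The sensitivity literature suggests the former, since its hypotheses do not mention moving sets. The projection is locally Lipschitz under linear independence of the active gradients [8], for linear constraints with a fixed matrix [18], and under constant rank conditions combined with lower semicontinuity [2, 14]. The Slater condition alone is not enough [15]. An abstract criterion in terms of the graph of the normal cone mapping is given in [12].

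We prove that the latter is true in two settings. To this end we drop the rank condition on $Q$ and let $K$ be a subset of any $\mathbb R^p$.

- For $C^2$ constraints satisfying the Slater condition, $g_\alpha$ is $C^1$ for every $C^1$ function $F$ if and only if
$$S(x)=\Big\{\frac{c(x)+Q(x)k}{1+q(x)^Tk}\ \Big|\ k\in K\Big\}\tag{2}$$
with smooth $c,Q,q$ and a fixed closed convex set $K$ (Theorem 3.1). For compact values and under a constant rank condition, the denominator can be omitted on compact sets of parameters (Theorem 3.3).
- For a polytope-valued mapping on a box with bounded semialgebraic graph, $P$ is Lipschitz on bounded sets if and only if
$$S(x)=Q(x)\Delta=\{y\mid A(x)y\le b(x)\}$$
with a simplex $\Delta$, Lipschitz functions $Q,A,b$, and a uniform error bound for the inequalities (Theorem 4.2).

The second result is a Lipschitz version of the Minkowski–Weyl theorem. It assumes no constraint qualification, and not even a given inequality description. It is essential here that $Q(x)$ acts linearly on a finite-dimensional set: every Hausdorff Lipschitz mapping with compact convex values has a *nonlinear* Lipschitz parametrization [1, Chapter 9], whether or not its projection is Lipschitz. To our knowledge, both representation theorems are new.

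Section 2 collects definitions and a stability estimate. Sections 3 and 4 contain the two converse theorems. Section 5 draws consequences for uniqueness and for fixed-point methods. Section 6 gives examples, and Section 7 some final remarks.

Norms are Euclidean norms and the induced matrix norms, $\mathbb B$ is the closed unit ball, and $\operatorname{ri}$ denotes the relative interior. A *selection* of $S$ is a function $\pi$ with $\pi(x)\in S(x)$. For a function $f$ we put
$$\operatorname{clm}f(x):=\limsup_{x'\to x}\frac{\|f(x')-f(x)\|}{\|x'-x\|}.$$

## 2 Preliminaries on Moving Sets

### 2.1 Moving Sets and Velocities

**Definition 2.1** The mapping $S$ is a *projective moving set* on $\Omega\subseteq\mathbb R^n$ if (2) holds on $\Omega$, where $K\subseteq\mathbb R^p$ is nonempty, closed and convex, $c(x)\in\mathbb R^n$, $Q(x)\in\mathbb R^{n\times p}$, $q(x)\in\mathbb R^p$, and the denominator is positive on $\Omega\times K$. It is a *generalized moving set* if $q=0$. A moving set is called Lipschitz, $C^1$ or $C^\infty$ if $c,Q,q$ have this property.

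**Remark 2.2** For a Lipschitz generalized moving set with $S(\Omega)$ bounded, we may assume that $c=0$ and that $K$ is compact. Indeed, the selections $c(\cdot)+Q(\cdot)k$ form a convex set which is bounded in the supremum norm and spans a finite-dimensional space of Lipschitz functions. Take its closure as the new $K$, and evaluation at $x$ as the new $Q(x)$. ◊

For the rest of this section, $S$ is given by (1) on an open set $U$. Put $I(x,y):=\{i\mid s_i(x,y)=0\}$ and $\sigma:=\max\{0,s_1,\dots,s_m\}$.

**Assumption 2.3**

*(a) The functions $s_i(x,\cdot)$ are convex and differentiable, and $s_i$ and $\nabla_ys_i$ are locally Lipschitz on $U\times\mathbb R^n$.*

*(b) The sets $S(x)$, $x\in U$, are nonempty, and on each compact subset of $U\times\mathbb R^n$ there is a constant $\kappa$ with*
$$\operatorname{dist}(y,S(x))\le\kappa\,\sigma(x,y).\tag{3}$$

Part (b) follows from (a) and the Slater condition. If $s_i(x,y^\circ)\le-\delta<0$ for all $i$ and $\sigma=\sigma(x,y)$, then $\hat y:=(\delta y+\sigma y^\circ)/(\delta+\sigma)$ lies in $S(x)$, and
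$$\|y-\hat y\|=\frac\sigma\delta\|\hat y-y^\circ\|\le\frac\sigma\delta\|y-y^\circ\|.\tag{4}$$

Let $y\in S(x)$, and let the active constraints be differentiable at $(x,y)$. We call $V\in\mathbb R^{n\times n}$ a *velocity* at $(x,y)$ if
$$\nabla_xs_i(x,y)+V^T\nabla_ys_i(x,y)=0\qquad\forall i\in I(x,y).\tag{5}$$
If a selection $\pi$ with $\pi(x)=y$ is differentiable at $x$, then its Jacobian is a velocity, because $x$ maximizes $s_i(\cdot,\pi(\cdot))$ for each active $i$.

### 2.2 A Stability Estimate

Let $G:\mathbb R^n\to\mathbb R^n$ be strongly monotone with modulus $\mu>0$ and Lipschitz with constant $L$. Denote by $y_G(x)$ the unique solution of the variational inequality defined by $G$ on $S(x)$. For $G(y)=y-z$ we have $y_G(x)=P(x,z)$.

**Lemma 2.4** *Under Assumption 2.3, $y_G$ is continuous on $U$. If $y=y_G(x)$ and (3) holds near $(x,y)$, then there is a multiplier $\lambda\ge0$, supported on $I(x,y)$, with*
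$$G(y)+\sum_i\lambda_i\nabla_ys_i(x,y)=0,\qquad\sum_i\lambda_i\le\kappa\|G(y)\|.$$

**Proof.** Let $x\to\bar x$ and $\bar y=y_G(\bar x)$. By (3), $w:=P(x,\bar y)$ tends to $\bar y$. Strong monotonicity gives $\mu\|y_G(x)-w\|^2\le G(w)^T(w-y_G(x))$. Hence $y_G(x)$ remains bounded. Every accumulation point $y^*$ lies in $S(\bar x)$ and satisfies $\mu\|y^*-\bar y\|^2\le G(\bar y)^T(\bar y-y^*)\le0$.

For the second assertion, $\nu:=-G(y)$ is normal to $S(x)$ at $y$. Thus, for $y'$ near $y$,
$$\nu^T(y'-y)\le\|\nu\|\operatorname{dist}(y',S(x))\le\kappa\|\nu\|\sigma(x,y').$$
So $\nu$ belongs to $\kappa\|\nu\|$ times the subdifferential of $\sigma(x,\cdot)$ at $y$, which is the convex hull of $0$ and the active gradients. □

In particular, $P$ is jointly continuous, since it is nonexpansive in $z$.

**Lemma 2.5** *Let Assumption 2.3 hold, $\bar x\in U$ and $\bar y=y_G(\bar x)$. Then $\operatorname{clm}y_G(\bar x)<\infty$. Suppose in addition that $V$ is a velocity at $(\bar x,\bar y)$, that (3) holds near this point, and that*
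$$\|\nabla_ys_i(\bar x+h,\bar y+Vh)-\nabla_ys_i(\bar x,\bar y)\|\le\rho\|h\|$$
*for all $i$ and all small $h$. Then*
$$\operatorname{clm}y_G(\bar x)\le\frac{L\|V\|+\kappa\rho\|G(\bar y)\|}{\mu}.$$

**Proof.** Let $x^k=\bar x+h^k$ with $0\ne h^k\to0$. Write $y^k:=y_G(x^k)=\bar y+e^k$ and $t_k:=\|h^k\|+\|e^k\|$, so that $t_k\to0$. Choose multipliers $\lambda^k$ as in Lemma 2.4. Along a subsequence, $\lambda^k\to\lambda$ and $I(x^k,y^k)=I$ is constant. Then $I\subseteq I(\bar x,\bar y)$, and $\lambda$ is a multiplier at $\bar x$ supported on $I$.

Put $a_i:=\nabla_ys_i(\bar x,\bar y)$ and $g^k:=G(y^k)-G(\bar y)$. The vector
$$r^k:=g^k+\sum_{i\in I}\lambda_i^k\big(\nabla_ys_i(x^k,y^k)-a_i\big)=\sum_{i\in I}(\lambda_i-\lambda_i^k)a_i$$
has norm $O(t_k)$ and lies in the fixed subspace spanned by the $a_i$, $i\in I$. Suppose that vectors $u^k=O(\|h^k\|)$ satisfy
$$a_i^T(e^k-u^k)=o(t_k)\qquad\forall i\in I.\tag{6}$$
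Then $(r^k)^T(e^k-u^k)=o(t_k^2)$. By monotonicity of $\nabla_ys_i(x^k,\cdot)$, this implies
$$(g^k+w^k)^T(e^k-u^k)\le o(t_k^2),\qquad w^k:=\sum_{i\in I}\lambda^k_i\big(\nabla_ys_i(x^k,\bar y+u^k)-a_i\big).\tag{7}$$
Note that $w^k=O(\|h^k\|)$, and that $s_i(x^k,y^k)=s_i(\bar x,\bar y)=0$ for $i\in I$.

If $\|h^k\|=o(\|e^k\|)$, the last equations give (6) with $u^k=0$. Then (7) yields $\mu\|e^k\|^2\le o(\|e^k\|^2)$, which is impossible. This proves the first assertion, and hence $t_k=O(\|h^k\|)$.

If $V$ is a velocity, the same equations and (5) give (6) with $u^k=Vh^k$. Divide $e^k,u^k,g^k,w^k$ by $\|h^k\|$ and pass to limits $e,u,g,w$ along a subsequence. Then
$$(g+w)^T(e-u)\le0,\qquad g^Te\ge\mu\|e\|^2,\qquad\|g\|\le L\|e\|,$$
while $\|u\|\le\|V\|$ and $\|w\|\le\kappa\rho\|G(\bar y)\|$. It remains to show that $\mu\|e\|-L\|u\|\le\|w\|$.

We may assume that the left-hand side is positive, so that $\|u\|<\|e\|$. Put $d:=(e-u)/\|e-u\|$ and write $e=\tau d+u_\perp$, where $u_\perp$ is the component of $u$ orthogonal to $d$. Then $0<\tau\le\|e\|$ and
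$$\tau\,g^Td=g^Te-g^Tu_\perp\ge\|e\|\,(\mu\|e\|-L\|u\|).$$
Hence $\mu\|e\|-L\|u\|\le g^Td\le-w^Td\le\|w\|$. □

The following classical fact turns such pointwise bounds into Lipschitz constants.

**Lemma 2.6** *Let $f$ be a vector-valued function on an open convex set. If $\operatorname{clm}f<\infty$ everywhere and $\operatorname{clm}f\le\ell$ almost everywhere, then $f$ is Lipschitz with constant $\ell$.*

**Proof.** We may assume that $f$ is scalar. By Fubini's theorem and continuity, it suffices to consider a segment on which the exceptional set has length zero. If $\operatorname{clm}f\le C$ on a subset $E$ of the segment, then the outer measure of $f(E)$ is at most $C$ times that of $E$ [16, Chapter VII]. Thus the image of the exceptional set is a countable union of null sets. The image of the segment is therefore an interval whose length is at most $\ell$ times that of the segment. □

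## 3 QVIs with a Smooth Gap Function

**Theorem 3.1** *Let $U$ be open, and let the $s_i$ be $C^2$ on $U\times\mathbb R^n$ and convex in $y$. Assume that $S(x)$ satisfies the Slater condition for all $x\in U$. Then the following statements are equivalent:*

*(a) $g_\alpha$ is $C^1$ on $U$ for every $\alpha>0$ and every $C^1$ function $F$.*

*(b) $g_\alpha$ is differentiable on $U$ for one $\alpha>0$ and every constant $F$.*

*(c) A velocity exists at every $(x,y)$ with $x\in U$ and $y\in S(x)$.*

*(d) $S$ is a $C^1$ projective moving set on $U$.*

*In (d), one can take $C^\infty$ data and $p=n^2+2n+2$.*

The equivalence of (a)–(c) is closely related to the directional derivative formula in [10, Theorem 5.2], and the use of differentiable selections to prove differentiability of value functions goes back at least to [3]. The main point is that these conditions imply (d).

**Proof.** Put $D(x,z):=\frac12\|z-P(x,z)\|^2$. Then $\nabla_zD=z-P$ is continuous, and
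$$g_\alpha(x)=\frac1{2\alpha}\|F(x)\|^2-\alpha D\big(x,x-F(x)/\alpha\big).\tag{8}$$
Let $\lambda$ be any multiplier for the projection $P(x,z)$, and let $y'=P(x',z)$. The value $D(x,z)$ is the minimum of the corresponding Lagrangian, and $s_i(x',y')\le0$. Hence
$$D(x',z)-D(x,z)\ge\sum_i\lambda_i\big(s_i(x',y')-s_i(x,y')\big).\tag{9}$$

(a) ⇒ (b) is trivial.

(b) ⇒ (c). By (8) and continuity of $\nabla_zD$, the function $D(\cdot,z)$ is differentiable for every $z$. By (9), its gradient at $x$ equals $\sum_i\lambda_i\nabla_xs_i(x,P(x,z))$ for every multiplier $\lambda$.

Let $y\in S(x)$ and suppose that $\sum_{i\in I(x,y)}\zeta_i\nabla_ys_i(x,y)=0$. The positive and negative parts $\zeta^+,\zeta^-$ of $\zeta$ are both multipliers for $z:=y+\sum_i\zeta_i^+\nabla_ys_i(x,y)$, whose projection is $y$. It follows that $\sum_i\zeta_i\nabla_xs_i(x,y)=0$. Therefore the assignment $\nabla_ys_i\mapsto-\nabla_xs_i$, $i\in I(x,y)$, extends to a linear map $V^T$.

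(c) ⇒ (a). Let $y=P(x,z)$, and let $V$ be a velocity at $(x,y)$. The vector
$$H(x,z):=\sum_i\lambda_i\nabla_xs_i(x,y)=-V^T(z-y)$$
does not depend on the multiplier $\lambda$. It is continuous in $(x,z)$, because multipliers can be chosen locally bounded by Lemma 2.4, and their limits are multipliers. Apply (9) twice, the second time with $x$ and $x'$ interchanged. This gives $\nabla_xD=H$. So $D$ is $C^1$, and (8) yields (a).

(d) ⇒ (c). Fixing $k$ in (2) gives a differentiable selection through any prescribed point of the graph.

(c) ⇒ (d). Locally in $x$, the sets $S(x)$ contain a common ball. We combine the centers and radii of such balls by a smooth partition of unity. By convexity, this gives $C^\infty$ functions $y^\circ$ and $r>0$ with $y^\circ(x)+r(x)\mathbb B\subseteq S(x)$ on $U$. For $t\ge0$ we then have
$$\operatorname{dist}(y,S(x))\le t\,r(x)\quad\Longrightarrow\quad\frac{y+t\,y^\circ(x)}{1+t}\in S(x),\tag{10}$$
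because $y+ty^\circ(x)\in S(x)+t\,(y^\circ(x)+r(x)\mathbb B)\subseteq(1+t)S(x)$.

Put $\omega(x):=1+\|x\|^2+\|y^\circ(x)\|^2$. Consider the vector space of pairs $k=(u,\gamma)$, where $u:\mathbb R^n\to\mathbb R^n$ is affine and $\gamma$ is a linear combination of $1,x_1,\dots,x_n,\|x\|^2$. Its dimension is $n^2+2n+2$. Define
$$K:=\{(u,\gamma)\mid\operatorname{dist}(u(x),S(x))\le\omega(x)\gamma(x)\ \ \forall x\in U\},$$
$$T(x,k):=\frac{u(x)+t\,y^\circ(x)}{1+t}\quad\text{with}\quad t=\frac{\omega(x)\gamma(x)}{r(x)}.$$
The set $K$ is closed and convex, and $t\ge0$ on $U\times K$. The function $T$ has the form required in (2), with $C^\infty$ data. By (10), $T(x,K)\subseteq S(x)$.

For the reverse inclusion, let $\eta\in S(\xi)$, let $V$ be a velocity at $(\xi,\eta)$, and put $u(x):=\eta+V(x-\xi)$. For active $i$, the $C^2$ function $s_i(\cdot,u(\cdot))$ vanishes at $\xi$ together with its gradient. For inactive $i$, it is negative near $\xi$. By (3), $\operatorname{dist}(u(x),S(x))=O(\|x-\xi\|^2)$ near $\xi$.

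On all of $U$, this distance is at most $\|u(x)-y^\circ(x)\|$, which is bounded by a multiple of $\omega(x)$. Since $\omega\ge1$, the two estimates show that $k:=(u,\,C\|\cdot-\xi\|^2)$ belongs to $K$ for sufficiently large $C$. Finally, $T(\xi,k)=\eta$. □

The constant $C$ may be unbounded as $(\xi,\eta)$ varies, and the denominator absorbs this. Under the next assumption, no denominator is needed.

**Assumption 3.2** *For all $\bar x\in U$ and $\bar y\in S(\bar x)$, the full gradients $\nabla_{(x,y)}s_i(x,y)$, $i\in I(\bar x,\bar y)$, have constant rank near $(\bar x,\bar y)$.*

This holds if the $s_i$ are affine in $(x,y)$. For $C^\infty$ data, Sard's theorem shows that it also holds after almost every shift of the $s_i$ by constants.

**Theorem 3.3** *In the setting of Theorem 3.1, let the sets $S(x)$ be compact and let Assumption 3.2 hold. Then (a)–(d) are equivalent to:*

*(e) $S$ is a $C^\infty$ generalized moving set on every compact subset of $U$.*

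**Proof.** Clearly (e) implies (c). Assume (c) and fix $\bar x\in U$. Near $\bar x$, the sets $S(x)$ contain a fixed ball $y^\circ+r\mathbb B$. They are also uniformly bounded there, since otherwise a limit of segments starting at $y^\circ$ would give a ray in $S(\bar x)$.

Let $\bar y\in S(\bar x)$ and $I=I(\bar x,\bar y)$. By (5), the $y$-gradients and the full gradients of the $s_i$, $i\in I$, have the same rank at $(\bar x,\bar y)$. By Assumption 3.2 and lower semicontinuity of the rank, both ranks are constant nearby. Thus the equations in (5), taken for all $i\in I$, have a continuous minimum-norm solution $V(\xi,\eta)$ near $(\bar x,\bar y)$. The other constraints are negative on a neighborhood of this point.

Cover $\{\bar x\}\times S(\bar x)$ by finitely many such neighborhoods. Taylor's theorem and (3) then give an open ball $\Omega$ around $\bar x$ and a constant $C$ with the following property. For all $\xi\in\Omega$ and $\eta\in S(\xi)$, there is an affine function $u$ with $u(\xi)=\eta$ and
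$$\operatorname{dist}(u(x),S(x))\le r\,\theta(x)\quad\forall x\in\Omega,\qquad\theta(x):=C\|x-\xi\|^2.$$
Shrink $\Omega$ so that $\theta\le1$. Then
$$(1-\theta)u+\theta y^\circ\in(1-\theta)S(x)+\theta(y^\circ+r\mathbb B)\subseteq S(x).$$
So a polynomial selection of degree at most three passes through $(\xi,\eta)$. Let $K$ be the compact convex set of all such selections on $\Omega$, and let $Q(x)$ be evaluation at $x$. Then $S(x)=Q(x)K$ on $\Omega$.

Finally, cover the given compact set by finitely many of these balls, with representations $Q_j(x)K_j$ and a subordinate smooth partition of unity $(\chi_j)$. By convexity, $S(x)=\sum_j\chi_j(x)Q_j(x)K_j$. This is a generalized moving set with $K=\prod_jK_j$. □

## 4 Polytopes with a Lipschitz Projection

In this section, no inequality description of $S$ is given in advance.

**Assumption 4.1** *The set $B\subseteq\mathbb R^n$ is a compact box with nonempty interior. The values of $S:B\rightrightarrows\mathbb R^n$ are nonempty polytopes, and the graph of $S$ is bounded and semialgebraic.*

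The dimension and the combinatorial type of $S(x)$ may vary with $x$.

**Theorem 4.2** *Under Assumption 4.1, the following statements are equivalent:*

*(a) For every $R>0$ there is an $\ell$ such that*
$$\|P(x,z)-P(x',z)\|\le\ell\|x-x'\|\qquad\forall x,x'\in B,\ \|z\|\le R.\tag{11}$$

*(b) There are Lipschitz functions $Q,A,b$ on $B$, a compact convex set $K$ and a constant $\kappa$ such that, for all $x\in B$,*
$$S(x)=Q(x)K=\{y\mid A(x)y\le b(x)\}\tag{12}$$
*and, with $a_i(x)^T$ denoting the rows of $A(x)$,*
$$\operatorname{dist}(y,S(x))\le\kappa\max_i\big(a_i(x)^Ty-b_i(x)\big)_+\qquad\forall y\in\mathbb R^n.\tag{13}$$

*In (b), one can take a standard simplex for $K$, rows with $\|a_i(x)\|\le1$, and $\kappa=2$.*

### 4.1 Sufficiency

The implication (b) ⇒ (a) is the case $G(y)=y-z$ of the next result, which does not need semialgebraicity.

**Proposition 4.3** *Let statement (b) hold. Let $\beta$ be a Lipschitz constant of all functions $Q(\cdot)k$, $k\in K$, and let $\rho$ be one of all rows $a_i$. Let $G$ be as in Section 2.2, with $\|G\|\le\Phi$ on $S(B)$. Then $y_G$ is Lipschitz on $B$ with constant $(L\beta+\kappa\rho\Phi)/\mu$.*

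**Proof.** Assumption 2.3 holds on $\operatorname{int}B$. By Rademacher's theorem, $Q,A,b$ are differentiable at almost every $x$. At such a point, every $y=Q(x)k$ has a velocity of norm at most $\beta$, namely the Jacobian of $Q(\cdot)k$. Lemmas 2.5 and 2.6 give the assertion on $\operatorname{int}B$. The continuity argument of Lemma 2.4 also applies relative to $B$, so the estimate extends to the boundary. □

### 4.2 Necessity

Besides the extendability of Lipschitz functions, we use three known results.

(F1) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set has a nowhere dense boundary and finitely many connected components. A semialgebraic set with finite fibers is a finite union of graphs of semialgebraic functions, and these are $C^1$ outside a nowhere dense set [6].

(F2) Every bounded semialgebraic set is a finite union of sets $Y$ such that any $x,x'\in Y$ can be joined in $Y$ by an arc of length at most $C\|x-x'\|$, with a fixed constant $C$ (Kurdyka [11]).

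(F3) Let $\Gamma$ be Hausdorff Lipschitz with nonempty compact convex values in $\mathbb R^n$, and let $w\in\mathbb R^n$. Then $\Gamma$ has a Lipschitz selection $\pi$ with $\|\pi(x)-w\|\le2\operatorname{dist}(w,\Gamma(x))$. One takes the Steiner point of the intersection of $\Gamma(x)$ with the ball of this radius around $w$ [1, Section 9.4].

Apply (F1) to the set of pairs $(x,v)$ in which $v$ is a vertex of $S(x)$. We obtain finitely many connected open semialgebraic sets, called *cells*, whose union is dense in $B$, and on each of which the following holds:

- The distinct vertices of $S(x)$ are $C^1$ functions $v_1(x),\dots,v_r(x)$.
- The index sets $J$ of the vertices of the nonempty faces $S_J(x)$, and the dimensions of these faces, do not depend on $x$.

On a cell, let $\Pi_J(x)$ be the orthogonal projector onto the linear space parallel to $S_J(x)$. It is $C^1$, since this space has constant dimension. The normal cone of the face is
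$$N_J(x)=\{\nu\mid\Pi_J(x)\nu=0,\ \ \nu^T(v_l(x)-v_j(x))\le0\ \ \forall j\in J,\ l\notin J\}.$$
This cone spans $\ker\Pi_J(x)$, and its relative interior is described by the strict inequalities. Its faces are the cones $N_{J'}(x)$ of the faces with $J'\supseteq J$; see [19].

Assume now that (a) holds. Let $\ell$ correspond to a radius $R$ with $S(B)+\mathbb B\subseteq R\mathbb B$. Taking $z\in S(x)$ in (11) shows that $S$ is Hausdorff Lipschitz. We first prove that vertices and normal cones move with bounded speed.

**Lemma 4.4** *On each cell, $\|v_j'(x)\|\le\ell$ and*
$$\|\Pi_J'(x;h)\,\nu\|\le4\ell\|h\|\qquad\forall\nu\in N_J(x)\cap\mathbb B,\ h\in\mathbb R^n.$$

**Proof.** Let $y\in\operatorname{ri}S_J(x)$, let $\nu\in\operatorname{ri}N_J(x)$ with $\|\nu\|\le1$, and put $z=y+\nu$. Fix $j\in J$. We claim that, for $x'$ near $x$,
$$P(x',z)=y':=v_j(x')+\Pi_J(x')\big(z-v_j(x')\big).\tag{14}$$
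The point $y'$ lies in the affine hull of $S_J(x')$ and tends to $y$ as $x'\to x$. Write $y$ as a convex combination of the vertices of $S_J(x)$ with positive weights. The matrix with columns $(v_l(x'),1)$, $l\in J$, has constant rank and hence a continuous pseudoinverse. So $y'$ is an affine combination of the $v_l(x')$ with nearby weights, and $y'\in S_J(x')$.

Moreover, $z-y'$ lies in $\ker\Pi_J(x')$ and tends to $\nu$. It therefore satisfies the inequalities defining $N_J(x')$. This proves (14).

For $J=\{j\}$, equation (14) reads $P(x',z)=v_j(x')$, which gives the first bound. For general $J$, apply (14) to $\nu$ and to $\nu/2$ to obtain
$$\Pi_J(x')\nu=2\big(P(x',y+\nu)-P(x',y+\nu/2)\big).$$
Both projections are within $\ell\|x'-x\|$ of $y$, and $\Pi_J(x)\nu=0$. This gives the second bound for $\nu\in\operatorname{ri}N_J(x)$, and the general case follows by density. □

**Lemma 4.5** *For $\|w\|\le1$, the function $f(x):=\operatorname{dist}(w,N_J(x))$ is locally Lipschitz on the cell, with constant $4\ell$.*

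**Proof.** The mapping $N_J$ has a closed graph relative to the cell. It is also lower semicontinuous, since $\nu-\Pi_J(x')\nu\in N_J(x')$ for $\nu\in\operatorname{ri}N_J(x)$ and $x'$ near $x$. Hence the point $\nu(x)\in N_J(x)$ nearest to $w$ depends continuously on $x$. Also, $\|\nu(x)\|\le1$.

Let $x^k\to x$. Along a subsequence, $\nu(x^k)\in\operatorname{ri}N_{J'}(x^k)$ for a fixed $J'\supseteq J$. Put $\Pi:=\Pi_{J'}$. Then $\nu(x^k)$ is the projection of $w$ onto $\ker\Pi(x^k)$, that is, $w-\nu(x^k)=\Pi(x^k)w$. In the limit we get $w-\nu(x)=\Pi(x)w$ and $\nu(x)\in N_{J'}(x)$. In particular, $f^2=w^T\Pi w$ at $x^k$ and at $x$.

Let $\dot\Pi:=\Pi'(x;h)$. Differentiating $\Pi^2=\Pi$ gives $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi$ and $\Pi\dot\Pi\Pi=0$. By Lemma 4.4,
$$|w^T\dot\Pi w|=2\,|(\Pi w)^T\dot\Pi\,\nu(x)|\le8\ell f(x)\|h\|.$$
Thus $\operatorname{clm}(f^2)\le8\ell f$ throughout the cell. It follows that $\operatorname{clm}\sqrt{f^2+\varepsilon}\le4\ell$ for every $\varepsilon>0$. Apply Lemma 2.6 on balls and let $\varepsilon\to0$. □

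The facet inequalities alone need not satisfy (13) with a uniform constant. The next lemma shows which redundant inequalities should be added.

**Lemma 4.6** *Let $N$ be a polyhedral cone and $\mathcal A\subseteq N$ a finite set. Suppose that, for every face $E$ of $N$ and every unit vector $\nu\in E$, some $a\in\mathcal A\cap E$ satisfies $\|a-\nu\|\le\frac12$. Then every $\nu\in N$ can be written as $\nu=\sum_{a\in\mathcal A}\lambda_aa$ with $\lambda\ge0$ and $\sum_a\lambda_a\le2\|\nu\|$.*

**Proof.** Put $\nu^0:=\nu$. Given $\nu^k\ne0$, let $E_k$ be the smallest face containing it, and choose $a^k\in\mathcal A\cap E_k$ within distance $\frac12$ of $\nu^k/\|\nu^k\|$. Let $t_k$ be the largest $t\in[0,\|\nu^k\|]$ with $\nu^k-ta^k\in E_k$, and put $\nu^{k+1}:=\nu^k-t_ka^k$. The triangle inequality gives
$$\|\nu^{k+1}\|\le(\|\nu^k\|-t_k)+\tfrac12t_k=\|\nu^k\|-\tfrac12t_k.$$
If $t_k<\|\nu^k\|$, then $\nu^{k+1}$ lies in a proper face of $E_k$, which can happen at most $n$ times. Every other step at least halves the norm. So the sequence reaches zero or converges to zero. Hence $\nu=\sum_kt_ka^k$ with $\sum_kt_k\le2\|\nu\|$. □

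**Proof of Theorem 4.2.** It remains to prove (a) ⇒ (b). Split each cell into finitely many pieces $Y$ as in (F2). Applying Lemmas 4.4 and 4.5 along arcs shows that, on each piece, the vertices $v_j$ are Lipschitz and the functions $\operatorname{dist}(w,N_J(\cdot))$, $w\in\mathbb B$, are uniformly Lipschitz. Projection onto a cone does not increase the norm. Hence $\Gamma_J:=N_J\cap\mathbb B$ is Hausdorff Lipschitz on $Y$.

*The generators.* For each piece $Y$ and each vertex $v_j$, extend $v_j|_Y$ to a Lipschitz function $z$ on $B$. By (a), $P(\cdot,z(\cdot))$ is a Lipschitz selection of $S$ on $B$, and it equals $v_j$ on $Y$. Take these finitely many selections as the columns of $Q$, and let $\Delta$ be the standard simplex. Then $Q(x)\Delta=S(x)$ on every piece. Both sides are Hausdorff continuous and the union of the pieces is dense, so equality holds on $B$.

*The inequalities.* Let $W$ be a finite $\frac18$-net of the unit sphere. For each piece $Y$, each face $J$ and each $w\in W$, let $\pi_{J,w}$ be the selection of $\Gamma_J$ on $Y$ given by (F3). Choose $j\in J$, extend $v_j+\pi_{J,w}$ to a Lipschitz function $z$ on $B$, and put
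$$a(x):=\frac{z(x)-P(x,z(x))}{\max\{1,\|z(x)-P(x,z(x))\|\}},\qquad b(x):=a(x)^TP(x,z(x)).$$
These functions are Lipschitz on $B$, with $\|a(x)\|\le1$ and $b(x)=\max_{y\in S(x)}a(x)^Ty$. On $Y$ we have $a=\pi_{J,w}$. Collect all these valid inequalities in a finite system $A(x)y\le b(x)$.

*The error bound.* Let $x\in Y$ and $y\notin S(x)$. Put $\hat y:=P(x,y)$, and let $J$ be the face with $\hat y\in\operatorname{ri}S_J(x)$. Then $\nu:=y-\hat y\in N_J(x)$.

A unit vector in a face $N_{J'}(x)$ of $N_J(x)$ is within $\frac18$ of some $w\in W$, and therefore within $\frac38$ of $\pi_{J',w}(x)$. So the rows $a_i(x)$ that lie in $N_J(x)$ satisfy the hypothesis of Lemma 4.6. For these rows, $b_i(x)=a_i(x)^T\hat y$. Consequently,
$$\|\nu\|^2=\sum_i\lambda_i\big(a_i(x)^Ty-b_i(x)\big)\le2\|\nu\|\max_i\big(a_i(x)^Ty-b_i(x)\big)_+.$$
This is (13) with $\kappa=2$, and it extends to all $x\in B$ by continuity. Finally, (13) shows that the inequalities describe $S(x)$. □

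## 5 Consequences for Fixed-Point Methods

For linear constraints satisfying the Slater condition, Theorem 4.2 takes a particularly simple form.

**Corollary 5.1** *Let Assumption 4.1 hold, and let $S(x)=\{y\mid A(x)y\le b(x)\}$ with Lipschitz functions $A,b$. Assume the Slater condition at every $x\in B$. Then the following statements are equivalent:*

*(a) $S$ is a Lipschitz generalized moving set on $B$.*

*(b) $P$ is Lipschitz on bounded subsets of $B\times\mathbb R^n$.*

*(c) For every $R>0$ there is an $\varepsilon>0$ with the following property. If $\|z\|\le R$ and $E:\mathbb R^n\to\mathbb R^n$ is affine with Lipschitz constant at most $\varepsilon$, then the QVI with operator $x-z$ and constraint mapping $S\circ E$ has at most one solution in $E^{-1}(B)$.*

**Proof.** By compactness and the equality in (4), the given inequalities satisfy (13). Hence (a) ⇔ (b) follows from Theorem 4.2 and Remark 2.2.

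The solutions in (c) are the fixed points of $P(E(\cdot),z)$. So (b) implies (c) for any $\varepsilon$ with $\ell\varepsilon<1$. Conversely, suppose that $y=P(u,z)$ and $y'=P(u',z)$ satisfy $\|u'-u\|<\varepsilon\|y'-y\|$. The affine map
$$E(x):=u+\frac{(y'-y)^T(x-y)}{\|y'-y\|^2}\,(u'-u)$$
has Lipschitz constant less than $\varepsilon$, and both $y$ and $y'$ solve the resulting QVI. Thus (c) implies (11) with $\ell=1/\varepsilon$. □

In this class, therefore, arbitrarily weak coupling can destroy uniqueness unless $S$ is a generalized moving set. For generalized moving sets, we obtain an explicit convergence result.

**Corollary 5.2** *Let $S$, $\beta$, $\rho$ and $\kappa$ be as in Proposition 4.3, with $S(B)\subseteq B$. Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz, with $\|F\|\le\Phi$ on $S(B)$. If*
$$\vartheta:=(L\beta+\kappa\rho\Phi)/\mu<1,$$
*then the QVI has exactly one solution in $B$. The iteration $x^{k+1}=y_F(x^k)$ converges to it from every $x^0\in B$, linearly with rate $\vartheta$.*

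**Proof.** By Proposition 4.3, $y_F:B\to B$ is a contraction with constant $\vartheta$. Its fixed points are the solutions of the QVI. □

For $\rho=0$, the condition becomes $\beta<\mu/L$, the threshold known for translations [13, 17]. The analysis in [13] assumes (11) with one constant for *all* $z\in\mathbb R^n$. For semialgebraic polytope-valued mappings, we can determine the scope of this assumption exactly.

**Theorem 5.3** *Under Assumption 4.1, inequality (11) holds with $\ell$ independent of $R$ if and only if $S(x)=\{y\mid Ay\le b(x)\}$ on $B$ with a constant matrix $A$ and a Lipschitz function $b$.*

**Proof.** By Yen's theorem [18], the projection of $z$ onto a nonempty set $\{y\mid Ay\le b\}$ is Lipschitz in $b$, with a constant depending only on $A$. This proves sufficiency.

Conversely, let $\ell$ be independent of $R$. Then the proof of Lemma 4.4 applies to $\nu\in N_J(x)$ of any length, with the same bound. So $\dot\Pi:=\Pi_J'(x;h)$ vanishes on $\ker\Pi_J(x)$. Since $\dot\Pi$ is symmetric, it follows that $\dot\Pi=\Pi_J\dot\Pi\,\Pi_J=0$.

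In particular, the edge directions are constant on each cell. They determine the normal cones at the vertices, so only finitely many such cones occur over all cells. Let the rows $a_i$ of $A$ include generators of each of these cones, and put $b_i(x):=\max_{y\in S(x)}a_i^Ty$. Then $b$ is Lipschitz, and $S(x)=\{y\mid Ay\le b(x)\}$ on each cell. Both sides are Hausdorff continuous, the right-hand side by Hoffman's bound. Hence equality holds on $B$. □

## 6 Examples

The first example shows that the inequality description cannot be omitted from Theorem 4.2.

**Example 6.1** Let $S(x)=\operatorname{conv}\{0,x\}$ for $x\in[-1,1]^2$. This is a generalized moving set. For $z=(1,0)$ and $0<t\le\frac12$, we have $P((0,t),z)=0$ and $P((2t^2,t),z)=(2t^2,t)$. So $P$ is not Lipschitz. ◊

Next we show that neither of the properties studied in Sections 3 and 4 implies the other.

**Example 6.2** On $B=[-\frac14,\frac14]^2$, consider
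$$S(x)=\{y\mid -1\le y_1\le1,\ \ -1\le y_2\le0,\ \ y_2+a(x)y_1\le b(x)\}.$$
In both cases below, $(0,-\frac12)$ is a Slater point.

(i) Let $a(x)=x_1$ and $b(x)=x_1x_2$. Then $S(x)$ is the convex hull of the five Lipschitz selections
$$(\pm1,-1),\qquad(x_2,0),\qquad(\pm1,\ \min\{0,b(x)\mp a(x)\}).$$
By Corollary 5.1, $P$ is Lipschitz on bounded sets. The constant rank conditions of [2, 14] fail at $x=y=0$, because the gradients $(0,1)$ and $(x_1,1)$ change rank. There is no velocity at $x=0$, $y=(\frac12,0)$, so $g_\alpha$ is nondifferentiable for some constant $F$.

(ii) Let $a(x)=\|x\|^2$ and $b(x)=x_1x_2$. For $x\ne0$, the active $y$-gradients are linearly independent, so velocities exist. For $x=0$, the matrix $V=0$ is a velocity. Hence $g_\alpha$ is $C^1$ on $\operatorname{int}B$ for every $C^1$ function $F$. However, the vertex $(x_1x_2/\|x\|^2,0)$ has an unbounded derivative. By Lemma 4.4 and Corollary 5.1, $P$ is not Lipschitz on bounded sets, and $S$ is not a Lipschitz generalized moving set on any box around $0$. Thus the denominator in Theorem 3.1 is needed. ◊

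The last example shows that Theorem 4.2 does not extend to nonpolyhedral sets, even for polynomial constraints.

**Example 6.3** Let $n=3$, $U=(-1,1)^3$ and $\varphi(y):=C\big(y_1^2+y_2^2+(y_1^2+y_2^2)^2\big)$. Define $S$ by the constraint functions
$$s_1=\varphi(y)-y_3,\qquad s_2=s_1+9y_1,\qquad s_3=s_1+y_1^2(y_1+y_2^2-x_1)$$
and the bounds $-2\le y_1\le2$, $-1\le y_2\le1$, $y_3\le C'$. Choose $C$ so large that $s_3$ is convex in $y$ for $x\in U$. Then choose $C'>1$ so large that the last bound is never active together with $s_1$, $s_2$ or $s_3$. The point $(0,0,1)$ is a Slater point.

Only $s_3$ depends on $x$, and only through $x_1$. So it suffices to specify the first column $v$ of a velocity.

- If $s_3$ is inactive or $y_1=0$, take $v=0$. In all other cases $s_2$ is inactive, since $|y_1(y_1+y_2^2-x_1)|<9$.
- If $s_1$ is inactive as well, take $v=(0,0,-y_1^2)$.
- If $s_1$ is active, then $y_1=x_1-y_2^2\in(-2,1)$, and we take $v=(1,0,\partial_1\varphi(y))$.

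These velocities are bounded. By Theorem 3.1, $g_\alpha$ is $C^1$ for every $C^1$ function $F$. By Lemmas 2.5 and 2.6, $P$ is locally Lipschitz.

Suppose that $S(x)=Q(x)K$ near $0$, with $Q$ Lipschitz and $K$ compact. Choose a point $x$ near $0$ with $x_1>0$ at which $Q$ is differentiable. For $y_2$ slightly larger than $\sqrt{x_1}$, put $y_1=x_1-y_2^2<0$ and $y_3=\varphi(y)$. Then $y=Q(x)k$ for some $k\in K$, and $s_1$ and $s_3$ are active. Subtracting their equations in (5) shows that $v:=\partial_{x_1}Q(x)k$ satisfies
$$v_1+2y_2v_2=1.$$
Let $y_2\downarrow\sqrt{x_1}$ and pass to a convergent subsequence of the points $k$. The equation persists in the limit. There $s_1$ and $s_2$ are both active, which forces $v_1=0$. Hence $v_2=1/(2\sqrt{x_1})$. Since $x_1$ can be arbitrarily small, this contradicts the Lipschitz continuity of $Q$. By Remark 2.2, $S$ is not a Lipschitz generalized moving set near $0$. ◊

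## 7 Final Remarks

Generalized moving sets were introduced in [10] as a sufficient condition for a smooth gap function. We have shown that, once the rank condition is removed, moving sets also give necessary conditions. Their projective version characterizes smooth gap functions for $C^2$ constraints under the Slater condition. Their Lipschitz version, together with an error bound, characterizes Lipschitz projections for bounded semialgebraic families of polytopes.

These are structural results. The set $K$ in Theorem 3.1 is defined by infinitely many inequalities, and the number of generators in Theorem 4.2 may be large. It would be useful to bound this number in terms of the algebraic complexity of $S$. It also remains open whether semialgebraicity can be dropped from Theorem 4.2 when $K$ is an arbitrary compact convex set.
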